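\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,8.8in}]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Identification and sharp rates for joint models with a counting covariate observed only at the event time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a joint model of an external marker, a recurrent-event count and a terminal event, in which the marker and the count are recorded only at the terminal event. Zheng, Zhao and Zhang (2018) stated that, for a parametric marker and under a normalization at time zero, the model is identifiable and both cumulative baselines are estimable at rate $n^{-1/2}$. We show that whenever the count affects the hazard, all regression coefficients and both baselines are identifiable with no parametric marker model and no normalization. The marker may be non-Markovian and of unbounded variation. For a parametric marker we construct an estimator from $O(n)$ simulated marker draws. It is root-$n$ asymptotically Gaussian for the Euclidean parameters and the terminal cumulative baseline, and it attains the rate $n^{-r/(2r+1)}$ for an $r$-smooth recurrent cumulative baseline. Off the explosion boundary of the count this rate is locally minimax, and no estimator is root-$n$ consistent at all smooth baselines. The earlier root-$n$ statement for that baseline therefore fails. We prove that it holds after one more integration.
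\end{abstract}

\section{Introduction}

A joint model links a longitudinal process to an event time through a Cox hazard. When the process consists of a marker $X_t\in\R^d$ and the number $N_t$ of recurrent events up to time $t$, the model reads
\begin{equation}\label{model}
\begin{aligned}
\text{hazard of the terminal time }T:&\quad \lambda(t)\exp(b^\top X_t+\beta N_{t-}),\\
\text{jump intensity of }N:&\quad \lambda^c(t)\exp(g^\top X_t+\gamma N_{t-}).
\end{aligned}
\end{equation}
The baselines $\lambda,\lambda^c$ are unknown functions with integrals $\Lambda,\Lambda^c$. We call $(b,\beta,g,\gamma,\lambda,\lambda^c)$ the \emph{Cox part}. Together with the law of $X$ it forms a \emph{setup}.

The available theory depends on how much of the process is recorded. With complete paths, partial likelihood needs no model for $X$ \citep{ag}. With repeated measurements, one usually models $X$ and maximizes a joint likelihood \citep{td,dgm}. A count seen only at inspection times gives panel count data, for which regression parameters converge at rate $n^{-1/2}$ and monotone estimators of the mean function at rate $n^{-1/3}$ \citep{wz00,wz07}. In that work the inspection times are uninformative. \citet{vj} study marginal distributions when a finite-state counting process is seen at a monitoring or terminal time.

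In medical cost and consumer loan data, the only record may be $(T,X_T,N_T)$. There is then a single inspection, and its time is driven by the hidden path. \citet{zzz1} considered such data without the count. The closest work is \citet{zzz2}, which introduced this problem for model \eqref{model} and proposed a simulated likelihood estimator. Its main theorem (Theorem 3.3 there) assumes a parametric, absolutely continuous marker, known values of $\lambda(0)$ and $\lambda^c(0)$, a centering condition on the initial law, and nonsingular information. It asserts identifiability, asymptotic normality of the Euclidean parameters, and root-$n$ Gaussian limits for both $\Lambda$ and $\Lambda^c$.

We improve that theorem in three ways.
\begin{enumerate}
\item \emph{Identification needs no parametric marker model} (Theorem \ref{thm:id}). The coefficients $\beta,g,\gamma$ are always identified. If $\beta\ne0$, so is the whole Cox part. This covers Brownian markers, which \citet{zzz2} left open, and fractional Brownian ones. The condition $\beta\neq0$ cannot be dropped.
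\item \emph{Estimation needs no information assumption on the Cox part} when $\beta\ne0$ (Theorem \ref{thm:est}). With $O(n)$ simulated draws and in any dimension $d$, we obtain a joint root-$n$ Gaussian limit for the Euclidean parameters, $\Lambda$ and $\int_0^\cdot\Lambda^c$. We also obtain a rate and a normal limit for $\Lambda^c(t)$.
\item \emph{The rate for $\Lambda^c$ is determined} (Theorem \ref{thm:low}). Unless $\beta=\gamma>0$, the local minimax rate over $C^r$ is $n^{-r/(2r+1)}$, and no estimator has the root-$n$ property asserted earlier.
\end{enumerate}
Throughout, the marker is external and the count starts from zero, as in the simulation example of \citet{zzz2}. Their general formulation also lets the count alter the drift of the marker, which we do not treat.

Several tools are borrowed. Identification through limits at time zero is familiar from mixed proportional hazards \citep{er}. The recovery of $\lambda$ from known regression coefficients is in \citet{zzz1,zzz2}. The estimator combines simulated moments \citep{mcf}, kernel mean embeddings \citep{briol} and a split-sample one-step correction \citep{schick}. The lower bound uses Le Cam's two-point method \citep{tsy}. The two steps specific to this paper are a differencing in the count, which removes the unknown marker dynamics, and an integration by parts, which shows that the observed law depends smoothly on $\Lambda^c$ itself.

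Section 2 specifies the model and the estimator. Section 3 states the large sample results, Section 4 gives examples and Section 5 discusses what remains open. The proofs are in the Appendix.

\section{Model Specification \& Estimation}

\subsection{Model specification}

We follow $n$ independent subjects on $[0,1]$. If $T\le1$ we observe $(T,X_T,N_T)$; otherwise we learn only that $T>1$. The marker is external: its continuous path is drawn first, and given that path $(N,T)$ evolves by \eqref{model} from $N_0=0$. Put
\[
\alpha_t=\lambda(t)e^{b^\top X_t},\qquad \kappa_t=\lambda^c(t)e^{g^\top X_t},\qquad \pi_j(t)=P(T>t,N_t=j\mid X).
\]
The vector $\pi=(\pi_j)_{j\ge0}$ solves the forward equation
\begin{equation}\label{forward}
\pi'(t)=Q_t\pi(t),\qquad \pi(0)=(1,0,\dots),\qquad Q_t=\lambda(t)D_t+\lambda^c(t)B_t,
\end{equation}
where $(D_tw)_j=-e^{b^\top X_t+\beta j}w_j$ and $(B_tw)_j=e^{g^\top X_t}(e^{\gamma(j-1)}w_{j-1}-e^{\gamma j}w_j)$, with $w_{-1}=0$. The system is lower triangular, so it has a unique solution for all parameter values. Its propagator $\Phi(t,s)$ has nonnegative entries and column sums at most one.

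We impose
\begin{equation}\label{noexp}
\gamma\le\max(\beta,0),
\end{equation}
which makes $N_{T\wedge1}$ finite almost surely. Indeed, if $\gamma\le0$, then given $X$ the count is dominated by a Poisson variable with mean $\int_0^1\kappa_tdt$. If $0<\gamma\le\beta$, it has a geometric tail given $X$, because comparing the two ways of leaving state $j$ gives
\begin{equation}\label{tail}
\frac{P(N_{T\wedge1}\ge j+1\mid X)}{P(N_{T\wedge1}\ge j\mid X)}\le\sup_t\frac{\kappa_te^{\gamma j}}{\kappa_te^{\gamma j}+\alpha_te^{\beta j}}.
\end{equation}

A \emph{test function} is a smooth $\varphi$ on $\R^d$ with $|\varphi(x)|+|\nabla\varphi(x)|\le Ce^{C|x|}$ for some $C$. The law of one observation is described by
\begin{equation}\label{pj}
p_j(\varphi,t)=\lambda(t)\,\E\big[\varphi(X_t)e^{b^\top X_t+\beta j}\pi_j(t)\big],
\end{equation}
which is the continuous density in $t$ of $\E[\varphi(X_T);N_T=j,T\in dt]$.

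\subsection{Simulation procedure}

For estimation, let $X_t=\mathcal X(t,a,\xi)$, where $a$ is a Euclidean parameter and $\xi$ has a known law from which we can sample. Write $\theta=(a,b,\beta,g,\gamma)$. We regard a setup as the point
\[
\Omega=(\theta,\lambda,\Lambda^c)\in\V=\R^{\dim\theta}\times L^2[0,1]\times L^2[0,1].
\]
Note that the third coordinate is the \emph{cumulative} baseline.

Let $\cH=\ell^2(\mathbb N\times\mathbb N^d)$ and $\Y=L^2([0,1];\cH)$. Define $\psi(x,j)\in\cH$ to have coordinates $e^{-|x|^2-j^2}x^{\mathbf i}/\sqrt{\mathbf i!}$, $\mathbf i\in\mathbb N^d$, in block $j$, and zero in the other blocks. Then
\[
\langle\psi(x,j),\psi(y,j)\rangle=e^{-|x|^2-|y|^2+x^\top y-2j^2}.
\]
Hence $\psi$ and its first two derivatives in $x$ have norm at most $Ce^{-|x|^2/4-j^2}$. Put $\psi_T=\psi(X_T,N_T)$ if $T\le1$ and $\psi_T=0$ otherwise, and write $\psi_i$ for its value on subject $i$.

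For one draw of $\xi$, solve \eqref{forward} along the path and compute
\[
F^\xi_\Omega(t)=\lambda(t)\ell_t\pi(t),\qquad \ell_tw=\sum_j\psi(X_t,j)e^{b^\top X_t+\beta j}w_j .
\]
Its mean $F_\Omega(t)$ is the density of $\E[\psi_T;T\in dt]$. For $y\in\Y$ and scalar $w\ge0$, \eqref{pj} gives
\begin{equation}\label{moments}
\E\langle y(T),\psi_T\rangle=\langle y,F_\Omega\rangle_\Y,\qquad \E\big[w(T)\|\psi_T\|^2\big]\le C\int_0^1w(t)\,dt.
\end{equation}
The same draw yields the derivative. With $H_s=\partial_sB_s+\lambda(s)(B_sD_s-D_sB_s)$, set
\begin{equation}\label{blocks}
\begin{gathered}
A^\xi(t)=\lambda(t)\,\partial_\theta\{\ell_t\pi(t)\},\qquad
M^\xi(t)=\big(\ell_t\pi(t),\ \lambda(t)\ell_tB_t\pi(t)\big),\\
K^\xi(t,s)=\lambda(t)\big(\ell_t\Phi(t,s)D_s\pi(s),\ -\ell_t\Phi(t,s)H_s\pi(s)\big).
\end{gathered}
\end{equation}
The last two are linear maps from $\R^2$ to $\cH$. Let $A,M,K$ denote the means. Lemma \ref{lem:smooth} shows that the derivative of $F_\Omega$ in a direction $v=(\dot\theta,l,G)$ is
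\begin{equation}\label{jac}
(\cJ_\Omega v)(t)=A(t)\dot\theta+M(t)\eta(t)+\int_0^tK(t,s)\eta(s)\,ds,\qquad \eta=(l,G)^\top.
\end{equation}
This formula defines a bounded operator from $\V$ to $\Y$.

\subsection{Estimation procedure}

Let $\cP$ be the parameter set of condition $\mathbf{C4}$ below. Draw two independent batches of $m$ copies of $\xi$, independently of the data. Put $n_1=\lceil n/\log n\rceil$ and $\delta_n=n_1^{-1/3}$.

\medskip\noindent\textbf{Step 1.} Let $\mathcal N\subset\cP$ be a smallest $\delta_n$-net for the supremum norm of $(\theta,\lambda,\Lambda^c)$. Let $\tilde F_\Omega$ be the average of $F^\xi_\Omega$ over the first batch. The pilot estimator $\tilde\Omega$ minimizes over $\mathcal N$
\[
\|\tilde F_\Omega\|_\Y^2-\frac2{n_1}\sum_{i\le n_1}\langle\tilde F_\Omega(T_i),\psi_i\rangle .
\]

\noindent\textbf{Step 2.} Average $F^\xi$ and \eqref{blocks} at $\tilde\Omega$ over the second batch, obtaining $\hat F,\hat A,\hat M,\hat K$ and the operator $\hat\cJ$. Put $\hat\cL=(\hat\cJ^*\hat\cJ)^{-1}\hat\cJ^*$ and $\hat M^+=(\hat M^*\hat M)^{-1}\hat M^*$. With probability tending to one these exist, and
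\begin{equation}\label{left}
\hat\cL y=(0,\hat M^+y)+\int_0^1\hat U(t)y(t)\,dt
\end{equation}
for a Hilbert--Schmidt kernel $\hat U(t):\cH\to\V$; this is shown in Section \ref{sec:est}. On the exceptional event we keep the pilot. Identify functions with the measures having them as densities, and let $\delta_T$ be the unit mass at $T$. Define
\[
\hat\cL[T,\psi_T]=(0,\hat M^+(T)\psi_T\,\delta_T)+\hat U(T)\psi_T,\qquad
\hat\Omega=\tilde\Omega+\frac1{n-n_1}\sum_{i>n_1}\hat\cL[T_i,\psi_i]-\hat\cL\hat F.
\]

\noindent\textbf{Step 3.} The result $\hat\Omega=(\hat\theta,\hat\mu_1,\hat\mu_2)$ consists of a vector and two signed measures. Estimate $\Lambda$, $\Pi(t)=\int_0^t\Lambda^c(s)ds$ and $\Lambda^c$ by
\[
\hat\Lambda(t)=\hat\mu_1[0,t],\qquad \hat\Pi(t)=\hat\mu_2[0,t],\qquad
\hat\Lambda^c_h(t)=\int\frac1h\,\mathsf k\Big(\frac{s-t}h\Big)\hat\mu_2(ds).
\]
For smoothness $r>1$, the kernel $\mathsf k$ is bounded, is supported in $[-1,1]$, integrates to one, and has vanishing moments of all integer orders $1\le i<r$. The marker is never smoothed with a shrinking bandwidth.

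\section{Large Sample Properties}

A subscript $0$ on a parameter denotes its true value. We use the following conditions.

\medskip\noindent$\mathbf{C1}$. The baselines are continuous and positive, and \eqref{noexp} holds. The variable $\|X\|_\infty$ has all exponential moments. For some $\varsigma\in(0,1]$, the $\varsigma$-H\"older seminorm of $X$ has moments of all orders.

\smallskip\noindent$\mathbf{C2}$. Under the true setup, the initial marker $X_0$ is not concentrated on an affine hyperplane.

\smallskip\noindent$\mathbf{C3}$. The parameter $a$ lies in a compact convex set $\mathcal A$. For $t\in[0,1]$ and $a$ in a neighbourhood of $\mathcal A$, the functions $\mathcal X$, $\partial_t\mathcal X$, $\partial_a\mathcal X$, $\partial_a^2\mathcal X$, $\partial_t\partial_a\mathcal X$ are continuous in $(t,a)$ and bounded by a variable $\zeta(\xi)$ with all exponential moments.

\smallskip\noindent$\mathbf{C4}$. $\Omega_0$ lies in the following set $\cP$. The vector $\theta$ ranges over a compact set on which $a\in\mathcal A$ and \eqref{noexp} holds. Both baselines take values in $[1/C_0,C_0]$, $\lambda$ is Lipschitz with constant $C_0$, and $\lambda^c$ is H\"older with constant $C_0$ and a fixed exponent $\varsigma_0\in(0,1]$.

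\smallskip\noindent$\mathbf{C5}$. With the Cox part held at its true value, $a\mapsto F_\Omega$ takes the value $F_{\Omega_0}$ only at $a_0$, and its derivative there is injective.

\medskip
Conditions $\mathbf{C3}$ and $\mathbf{C4}$ imply $\mathbf{C1}$. We call $\Omega_0$ \emph{regular} if $\cJ_{\Omega_0}$ is injective on $\V$ and no other $\Omega\in\cP$ has $F_\Omega=F_{\Omega_0}$.

\begin{remark}
Condition $\mathbf{C5}$ concerns only the marker parameter, with everything else known. Example \ref{ex:lmm} verifies it for random intercepts and slopes. By comparison, \citet{zzz2} fix $\lambda(0)$ and $\lambda^c(0)$ and require $\E e^{w^\top X_0}\ne1$ for all $w\ne0$. For a law with full support and finite exponential moments, this moment generating function is strictly convex and coercive, so their requirement amounts to $\E X_0=0$.
\end{remark}

\begin{theorem}\label{thm:id}
Suppose that the true setup satisfies $\mathbf{C1}$ and $\mathbf{C2}$. Consider any other setup that satisfies $\mathbf{C1}$, with an arbitrary marker law, and gives the same law to the observation.
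\begin{enumerate}
\item[(a)] The two setups have the same $\beta$, $g$ and $\gamma$.
\item[(b)] If $\beta_0\ne0$, they have the same Cox part. If $\beta_0=0$, this remains true provided that they share $\lambda(0)$ and the true $X_0$ has mean zero.
\item[(c)] Let $\beta_0\ne0$. Suppose that the truth lies in the class of setups whose Cox part is restricted as in $\mathbf{C4}$ and whose marker law satisfies $\E\exp(\|X\|_{C^\varsigma}^{3/2})\le C_0$. Then any measurable minimizer over this class, to within $1/n$, of
\[
\int_0^1\Big\|\frac1n\sum_{i\le n}\psi_i1\{T_i\le t\}-\E[\psi_T;T\le t]\Big\|^2dt
\]
is consistent for the Cox part, with the baselines converging uniformly. Here the expectation is taken under the candidate setup.
\end{enumerate}
\end{theorem}

Let $\cL$, $M^+$ and $U$ be the population versions at $\Omega_0$ of the objects in Step 2. For a triple $w=(w_0,w_1,w_2)$ of a vector and two measures, put $\mathcal Cw=(w_0,w_1[0,\cdot],w_2[0,\cdot])$.

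\begin{theorem}\label{thm:est}
Assume $\mathbf{C2}$--$\mathbf{C4}$ and $n/m\to\tau\in[0,\infty)$. If $\beta_0\ne0$ and $\mathbf{C5}$ holds, then $\Omega_0$ is regular. At every regular $\Omega_0$, whatever the value of $\beta_0$, the following hold.
\begin{enumerate}
\item[(a)] The pilot baselines $\tilde\lambda,\tilde\lambda^c$ are uniformly consistent. In $\R^{\dim\theta}\times\ell^\infty[0,1]^2$,
\[
\sqrt n\,(\hat\theta-\theta_0,\ \hat\Lambda-\Lambda_0,\ \hat\Pi-\Pi_0)\rightsquigarrow\mathbb G_1+\sqrt\tau\,\mathbb G_2 ,
\]
where $\mathbb G_1$ and $\mathbb G_2$ are independent, tight, centered Gaussian elements with the covariances of $\mathcal C\cL[T,\psi_T]$ and $\mathcal C\cL F^\xi_{\Omega_0}$.
\item[(b)] There is a neighbourhood $\mathcal U$ of $\Omega_0$ in $\cP$ with the following property. For $t\in(0,1)$, $r>1$, $C_1<\infty$ and $h=n^{-1/(2r+1)}$,
\[
\hat\Lambda^c_h(t)-\Lambda^c(t)=O_P\big(n^{-r/(2r+1)}\big)
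\]
uniformly over true setups in $\mathcal U$ with $\|\Lambda^c\|_{C^r}\le C_1$.
\item[(c)] If $\Lambda_0^c\in C^r$, $t\in(0,1)$, $nh\to\infty$ and $nh^{2r+1}\to0$, then $\sqrt{nh}\{\hat\Lambda^c_h(t)-\Lambda^c_0(t)\}$ tends in law to $N(0,\sigma^2(t)\int\mathsf k^2)$. Here $\sigma^2(t)=\sum_jp_j([M^+(t)\psi(\cdot,j)]_2^2,t)$, and $[\cdot]_2$ is the second coordinate.
\end{enumerate}
\end{theorem}

For the lower bound fix $0<t_1<t<t_2<1$. Let $\mathcal B$ be the set of $G\in C^\infty$ supported in $[t_1,t_2]$ with $\|G'\|_\infty<\frac12\min\lambda_0^c$, with the $C^\infty$ topology. Let $P_G$ refer to the true setup with $\Lambda_0^c$ replaced by $\Lambda^c=\Lambda_0^c+G$.

\begin{theorem}\label{thm:low}
Assume $\mathbf{C1}$ and $\mathbf{C3}$, and exclude the case $\beta_0=\gamma_0>0$. Let $\check\Lambda_n$ be any sequence of estimators of $\Lambda^c(t)$. They may use $\theta_0$, $\lambda_0$, the complete marker paths, and the counts of the survivors at time $1$.
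\begin{enumerate}
\item[(a)] For all $r>1$ and $\delta>0$ there is a $c>0$, not depending on the estimators, such that for all large $n$
\[
\sup_{G\in\mathcal B,\ \|G\|_{C^r}\le\delta}P_G\big(|\check\Lambda_n-\Lambda^c(t)|\ge c\,n^{-r/(2r+1)}\big)\ge\tfrac38 .
\]
\item[(b)] The set of $G$ at which $\check\Lambda_n-\Lambda^c(t)=O_{P_G}(n^{-1/2})$ is meagre in $\mathcal B$. In particular its complement is dense.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $\Omega_0$ is regular, that $\Lambda_0^c\in C^r$ with $r\ge1+\varsigma_0$, and that $\lambda_0^c$ satisfies the bounds in $\mathbf{C4}$ strictly. For small $\delta$ the setups in Theorem \ref{thm:low}(a) then lie in $\mathcal U$, so the upper and lower rates match.

The perturbations leave $\lambda^c(0)$ unchanged. Follow-up beyond time $1$ adds no information about $G$ once the marker path and $N_1$ are known. Thus Theorem \ref{thm:low}(b) rules out the root-$n$ assertion of \citet{zzz2} for $\Lambda^c$ under their normalization and without censoring. A random initial count does not rescue it: when all regression coefficients vanish, adding an independent initial count of known law only randomizes our data.
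\end{remark}

\begin{remark}
The idea behind Theorem \ref{thm:id} is as follows. Consider a subject who fails at a small time $t$ with count $j$. After normalization, the unknown movement of the marker contributes a factor $(1+R_t)^j$ to the density, with $R_t=O(t^\varsigma)$. The $k$th difference of this factor in $j$ is $O(t^{k\varsigma})$. The risk of failing earlier contributes a term of order $t$ which, for $\beta\ne0$, is not a polynomial in $j$ and survives every differencing. Taking $k>1/\varsigma$ isolates it.

The rates come from \eqref{jac}, which is a Volterra operator of the second kind in $(\lambda,\Lambda^c)$. These two functions are therefore as hard to estimate as a density on the line, and it is their integrals that converge at rate $n^{-1/2}$.
\end{remark}

\section{Examples}

\begin{example}[Random intercepts and slopes]\label{ex:lmm}
Let $X_t=V_1+tV_2$ with $V_i=\mathsf m_i+\Sigma_i^{1/2}\xi_i$. The vectors $\xi_1,\xi_2$ are independent, have mean zero and identity covariance, and have all exponential moments. Let $a=(\mathsf m_1,\Sigma_1,\mathsf m_2,\Sigma_2)$ range over a compact convex set on which both matrices are positive definite. Then $\mathbf{C2}$ and $\mathbf{C3}$ hold. We check $\mathbf{C5}$.

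With the Cox part fixed, $F_\Omega$ determines $\E[\varphi(X_t)\pi_0(t)]$ for all test functions, by Lemma \ref{lem:smooth}(1). At $t=0$ this gives $\mathsf m_1$ and $\Sigma_1$. Write $\varphi(X_t)\pi_0(t)=\Gamma_t(V_1,tV_2)$, where
\[
\Gamma_t(x,y)=\varphi(x+y)\exp\Big[-t\int_0^1\big\{\lambda(ut)e^{b^\top(x+uy)}+\lambda^c(ut)e^{g^\top(x+uy)}\big\}du\Big].
\]
Taylor expansion in $y$ and independence give
\begin{align*}
\E[\varphi(X_t)\pi_0(t)]={}&\E\Gamma_t(V_1,0)+t\,\mathsf m_2^\top\E\nabla_y\Gamma_t(V_1,0)\\
&+\tfrac12t^2\operatorname{tr}\{(\Sigma_2+\mathsf m_2\mathsf m_2^\top)\E\nabla_y^2\Gamma_t(V_1,0)\}+O(t^3).
\end{align*}
The three expectations on the right are now known. As $t\downarrow0$, the last two tend to $\E\nabla\varphi(V_1)$ and $\E\nabla^2\varphi(V_1)$. Linear $\varphi$ therefore determine $\mathsf m_2$, and quadratic $\varphi$ then determine $\Sigma_2$. The remainder is still $O(t^3)$ after differentiation in $a$. So a direction annihilated by the derivative has, in the same order, $\dot{\mathsf m}_1=0$, $\dot\Sigma_1=0$, $\dot{\mathsf m}_2=0$ and $\dot\Sigma_2=0$.

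For this family, Theorem \ref{thm:est} thus applies at every $\Omega_0\in\cP$ with $\beta_0\ne0$. This includes Example 4.1 of \citet{zzz2}. That example has $\beta_0=\gamma_0=1$, so Theorem \ref{thm:low} does not cover it.
\end{example}

\begin{example}[Failure of identification at $\beta=0$]
Take $d=1$, $\beta=\gamma=g=0$ and $\lambda^c=1$, so that $N$ is an independent Poisson process. In the first setup, $b=0$, $\lambda=1$, and $X$ is constant in time with density $e^x/(e-1)$ on $[0,1]$. In the second, $b=1$, $\lambda=1/(e-1)$, $X_0$ is uniform on $[0,1]$, and
\[
X_t'=q(X_t),\qquad q(x)=x-\frac{e^x-1}{e-1}.
\]
The flow preserves $[0,1]$ because $q(0)=q(1)=0$. The density $u$ of the surviving markers solves $\partial_tu+\partial_x(qu)=-e^xu/(e-1)$, whose solution is $u=e^{-t}$. In both setups $(X_T,T)$ has density $e^{x-t}/(e-1)$. Both satisfy $\mathbf{C1}$ and $\mathbf{C2}$, so neither $b$ nor $\lambda$ is identified.
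\end{example}

\section{Discussion}

A count that affects the hazard identifies the whole Cox part from one record per subject, whatever the dynamics of a H\"older continuous external marker. Its own cumulative baseline, however, behaves like a regression function and has the corresponding minimax rate.

Several questions remain. Without a parametric marker we prove consistency but no rate. We do not claim that the covariance in Theorem \ref{thm:est} is the smallest possible. On the boundary $\beta=\gamma>0$ we have only the upper bound for $\Lambda^c$. Feedback from the count to the marker is not covered. Finally, the theory treats \eqref{forward} and the linear equations of Step 2 as solved exactly. The simulation is pathwise and can be run in parallel, but Step 1 is a global search, and we make no claim about its computing cost or about finite sample performance.

\appendix
\section{Proof of Theorems \ref{thm:id}, \ref{thm:est} \& \ref{thm:low}}

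We state four lemmas, prove them, and then deduce the theorems. Constants $c,C>0$ may change from line to line. Under $\mathbf{C3}$, $\cE$ denotes a variable $\exp\{C(1+\zeta)\}$, which has all moments. Unmarked norms are Hilbert space or operator norms.

For the first lemma put
\[
\alpha(x)=\lambda(0)e^{b^\top x},\qquad\kappa(x)=\lambda^c(0)e^{g^\top x},\qquad\nu(dx)=\alpha(x)P(X_0\in dx).
\]
Fix an integer $k>1/\varsigma$ and let $\Delta$ be the forward difference in $j$. For $\beta\ne0$ let $\sigma_\beta$ be the signed measure with density $(w-1)^k/|e^\beta-1|$ on the interval between $1$ and $e^\beta$, and let $\sigma_0=0$. Define
\[
q_j(\varphi,t)=j!\,e^{-\gamma\binom j2}p_j(\varphi e^{-jg^\top x},t),\qquad
y_j(\varphi,t)=q_j(\varphi,t)\Big\{\frac{q_0(1,t)}{q_1(1,t)}\Big\}^j .
\]

\begin{lemma}\label{lem:exp}
Under $\mathbf{C1}$, for all test functions $\varphi$ and all $j,J\ge0$,
\begin{align}
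\lim_{t\downarrow0}j!\,t^{-j}p_j(\varphi,t)&=\int\varphi(x)\,e^{\gamma\binom j2}\{e^\beta\kappa(x)\}^j\,\nu(dx),\label{first}\\
\lim_{t\downarrow0}t^{-1}\Delta^ky_j(\varphi,t)&=-\int\varphi(x)\int w^j\{\alpha(x)\sigma_\beta+\kappa(x)\sigma_\gamma\}(dw)\,\nu(dx),\label{second}\\
S_J(t)&=1-\int_0^t\sum_{j\le J}p_j(1,s)\,ds-\int_0^t\omega_J(s)\,ds,\label{balance}
\end{align}
where
\[
S_J(t)=\frac1{\lambda(t)}\sum_{j\le J}e^{-\beta j}p_j(e^{-b^\top x},t),\qquad
\omega_J(t)=\frac{\lambda^c(t)}{\lambda(t)}e^{(\gamma-\beta)J}p_J(e^{(g-b)^\top x},t).
\]
As $J\to\infty$, $S_J(t)\to P(T>t)>0$ and $\int_0^1\omega_J\to0$.

Under $\mathbf{C3}$, take $k=2$ and consider a line $\Omega+\eps(\dot\theta,l,G)$ with $l,G'$ continuous and $G(0)=0$. Then \eqref{first}--\eqref{balance} hold for small $\eps$, even if \eqref{noexp} fails, and the two limits commute with $\partial_\eps$ at $\eps=0$.
\end{lemma}

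\begin{lemma}\label{lem:smooth}
(1) Let $Y_0,Y_1$ satisfy $\E[(|Y_0|+|Y_1|)e^{C|X_t|}]<\infty$ for all $C$. If the functional $\varphi\mapsto\E[Y_0\varphi(X_t)+Y_1^\top\nabla\varphi(X_t)]$ vanishes on all $x^{\mathbf i}e^{-|x|^2}$, then it vanishes on all test functions. In particular, $F(t)$ determines every $p_j(\cdot,t)$.

(2) Assume $\mathbf{C3}$ and $\mathbf{C4}$. On the convex hull of $\cP$, $\|F^\xi_\Omega(t)\|\le C$. The maps $A^\xi,M^\xi,K^\xi$ are bounded by $\cE$ and are $\cE$-Lipschitz in $\Omega$ for the supremum norm, uniformly in their time arguments. Also $M^\xi$ is $\cE$-Lipschitz in $t$. For $\Omega,\Omega+v\in\cP$,
\begin{equation}\label{taylor}
F_{\Omega+v}-F_\Omega=\int_0^1\cJ_{\Omega+\eps v}v\,d\eps,\qquad
\|F_{\Omega+v}-F_\Omega-\cJ_\Omega v\|\le C\|v\|^{5/3},
\end{equation}
and $\|F^\xi_{\Omega+v}-F^\xi_\Omega\|\le\cE\|v\|$.
\end{lemma}

\begin{lemma}\label{lem:reg}
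Assume $\mathbf{C2}$--$\mathbf{C4}$.

(1) At $\Omega_0$, the matrix $M(t)^*M(t)$ is positive definite uniformly in $t$.

(2) If $\beta_0\ne0$ and $\cJ_{\Omega_0}v=0$, then every component of $v$ other than $\dot a$ is zero.

(3) If $\Omega_0$ is regular, it has a neighbourhood $\mathcal U$ in $\cP$ such that $\|\cJ_\Omega v\|\ge c\|v\|$ and $\|F_{\Omega_1}-F_\Omega\|\ge c\|\Omega_1-\Omega\|$ for all $\Omega\in\mathcal U$, $\Omega_1\in\cP$ and $v\in\V$.
\end{lemma}

\begin{lemma}\label{lem:hell}
Under the assumptions of Theorem \ref{thm:low}, let $f_G$ be the density under $P_G$ of $(X,T\wedge1,1\{T\le1\},N_{T\wedge1})$ with respect to a common dominating measure. Then $\|\sqrt{f_{G_1}}-\sqrt{f_{G_0}}\|_2\le C\|G_1-G_0\|_2$ for all $G_0,G_1\in\mathcal B$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem:exp}}

Solving \eqref{forward} recursively and symmetrizing the jump times gives
\begin{equation}\label{integral}
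\pi_j(t)=\frac{e^{\gamma\binom j2}}{j!}\int_{[0,t]^j}\prod_{i=1}^j\kappa_{s_i}\,
\exp\Big\{-\int_0^t(\alpha_se^{\beta N_s^\circ}+\kappa_se^{\gamma N_s^\circ})ds\Big\}ds_1\cdots ds_j,
\end{equation}
where $N_s^\circ=\#\{i:s_i\le s\}$. Put $I_t=\int_0^t\kappa_sds$. Then $\pi_j(t)=e^{\gamma\binom j2}I_t^jW_j(t)/j!$, where $W_j(t)$ is the mean of the exponential in \eqref{integral} when the $s_i$ are independent with density $\kappa_s/I_t$. We have $0\le1-W_j(t)\le Cte^{C\|X\|_\infty}$, with constants depending on $j$. Dominated convergence gives \eqref{first}.

Under this sampling, $N_s^\circ$ is binomial with parameters $j$ and $I_s/I_t$. Since $I_{ut}/I_t\to u$,
\begin{equation}\label{Wlimit}
\frac{1-W_j(t)}t\to\int_0^1\big[\alpha(X_0)\{1+u(e^\beta-1)\}^j+\kappa(X_0)\{1+u(e^\gamma-1)\}^j\big]du .
\end{equation}
Because $\Delta^kw^j=(w-1)^kw^j$, the $k$th difference of this limit is the $j$th moment of $\alpha(X_0)\sigma_\beta+\kappa(X_0)\sigma_\gamma$.

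Write $I_t=\Lambda^c(t)e^{g^\top X_t}(1+R_t)$, so that
\[
R_t=\frac1{\Lambda^c(t)}\int_0^t\{e^{g^\top(X_s-X_t)}-1\}\lambda^c(s)\,ds .
\]
By $\mathbf{C1}$, $|R_t|/t^\varsigma$ is bounded by a variable with all moments. Now
\[
q_j(\varphi,t)=\lambda(t)\{e^\beta\Lambda^c(t)\}^j\,\E[\varphi(X_t)e^{b^\top X_t}(1+R_t)^jW_j(t)].
\]
Hence $q_1(1,t)/q_0(1,t)=e^\beta\Lambda^c(t)\{1+O(t^\varsigma)\}$, and
\[
y_j(\varphi,t)=\lambda(t)\,\E[\varphi(X_t)e^{b^\top X_t}(1+\bar R_t)^jW_j(t)],
\]
where $\bar R_t$ does not depend on $j$ and obeys the same type of bound as $R_t$. Finally,
\[
\Delta^k\{(1+\bar R_t)^jW_j\}=\bar R_t^k(1+\bar R_t)^j-\Delta^k\{(1+\bar R_t)^j(1-W_j)\}.
\]
The first term contributes $O(t^{k\varsigma})=o(t)$. The second, with \eqref{Wlimit} and dominated convergence, gives \eqref{second}.

By \eqref{pj}, $S_J(t)=\E\sum_{j\le J}\pi_j(t)$ and $\omega_J(t)=\E[\kappa_te^{\gamma J}\pi_J(t)]$. Summing \eqref{forward} over $j\le J$ gives \eqref{balance}. Moreover $\int_0^1\omega_J=P(N_{T\wedge1}>J)$. The assertions for $J\to\infty$ follow from the finiteness of $N_{T\wedge1}$ and from $\pi_0>0$. This is the only use of \eqref{noexp}.

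For the last assertion substitute $s=ut$ and $s_i=u_it$. Then $I_t/t=\int_0^1\kappa_{ut}du$ and
\[
\frac{1-W_j(t)}t=\int_{[0,1]^j}\prod_i\frac{\kappa_{u_it}}{I_t/t}\cdot\frac{1-e^{-t\Theta}}t\,du_1\cdots du_j,\qquad
\Theta=\int_0^1(\alpha_{ut}e^{\beta n(u)}+\kappa_{ut}e^{\gamma n(u)})du,
\]
where $n(u)=\#\{i:u_i\le u\}$. These expressions and their $\eps$-derivatives are continuous in $(t,\eps)$ up to $t=0$ and are bounded by $\cE$. The same holds for $\lambda(t)\varphi(X_t)e^{b^\top X_t}$. The bounds on $\partial_t\mathcal X$ and $\partial_t\partial_a\mathcal X$ give $|R_t|+|\partial_\eps R_t|\le t\cE$, and hence the same bound for $\bar R_t$. In particular, the $\eps$-derivative of $\bar R_t^2(1+\bar R_t)^j$ is at most $t^2\cE$. Both dominated convergence arguments therefore apply to the differentiated expressions. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

(1) Summing the exponential series shows that the functional vanishes on $e^{-|x|^2+iw^\top x}$ for every $w$; the partial sums and their gradients are uniformly bounded. Fourier inversion of $e^{|x|^2}\varphi(x)$ extends this to $\varphi\in C_c^\infty$. Smooth cutoffs extend it to all test functions. The same argument applies to the difference of the measures $p_j(\cdot,t)$ of two setups.

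(2) The bound on $F^\xi$ follows from the decay of $\psi$ and $\sum_j\pi_j\le1$. All matrices are lower triangular, so block $j$ of each expression involves only their leading $(j+1)\times(j+1)$ parts. On these parts $\Phi$ has $\ell^1$ operator norm at most one. The matrices $B,D,H$, and the derivatives of them used below, have norm at most $\cE e^{Cj}$. Block $j$ of $\ell_t$ and of its derivatives is at most $\cE e^{Cj-j^2}$. It therefore suffices to prove bounds of size $\cE e^{Cj}$ for finite matrices; they can then be summed over $j$ and integrated over $\xi$. This gives the boundedness assertions and the Lipschitz property in $t$.

We have $\partial_w\Phi(t,w)=-\Phi(t,w)Q_w$, and the terms containing $\lambda^c$ cancel in $B_wQ_w-Q_wB_w$. Thus
\[
\partial_w\{\Phi(t,w)B_w\Phi(w,s)\}=\Phi(t,w)H_w\Phi(w,s).
\]
In a direction $(0,l,G)$, Duhamel's formula and integration by parts now give
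\begin{align}
\partial_\eps\Phi(t,s)&=\int_s^t\Phi(t,w)\{l(w)D_w+G'(w)B_w\}\Phi(w,s)\,dw\notag\\
&=G(t)B_t\Phi(t,s)-G(s)\Phi(t,s)B_s\notag\\
&\qquad+\int_s^t\Phi(t,w)\{l(w)D_w-G(w)H_w\}\Phi(w,s)\,dw.\label{parts}
\end{align}
Taking $s=0$ and $G(0)=0$ yields \eqref{jac}, both for each $\xi$ and in the mean. This proves the first identity in \eqref{taylor} and the bound on $F^\xi_{\Omega+v}-F^\xi_\Omega$.

By \eqref{parts} and Duhamel's formula in $\theta$, $\Phi$ is Lipschitz in $\Omega$ for the supremum norm. So are $M^\xi$ and $K^\xi$, which contain $\lambda^c$ only through $\Phi$ and $\pi$. The map $A^\xi$ also contains
\[
\partial_\theta\pi(t)=\int_0^t\Phi(t,s)\{\lambda(s)\partial_\theta D_s+\lambda^c(s)\partial_\theta B_s\}\pi(s)\,ds .
\]
Change one factor at a time. The only term not yet controlled is $\int_0^tY(s)G'(s)ds$ with $Y(s)=\Phi(t,s)\partial_\theta B_s\pi(s)$. It is at most $\|G\|_\infty(\|Y\|_\infty+\|Y'\|_\infty)\le\cE e^{Cj}\|G\|_\infty$. Hence
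\begin{equation}\label{lip}
\|\cJ_{\Omega+v}-\cJ_\Omega\|\le C\|v\|_\infty ,
\end{equation}
and the remainder in \eqref{taylor} is at most $C\|v\|_\infty\|v\|$. The functional components of $v$ are uniformly bounded and uniformly Lipschitz, so $\|v\|^2\ge c\|v\|_\infty^3$. This gives the exponent $5/3$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}

We omit the subscript $0$ on parameters. Put $\bar M(t)=\E(\ell_t\pi(t),\ell_tB_t\pi(t))$. With $f=l/\lambda$, we have $M(t)(l,G)^\top=\lambda(t)\bar M(t)(f,G)^\top$.

(1) Fix $t$ and suppose that $\bar M(t)(f,G)^\top=0$ for two numbers $f,G$. Let $\bar\pi_j=\E[\pi_j(t)\mid X_t]$. Lemma \ref{lem:smooth}(1), applied to blocks $0$ and $1$, gives almost surely
\[
(f-Ge^{g^\top X_t})\bar\pi_0=0,\qquad f\bar\pi_1+Ge^{g^\top X_t}(\bar\pi_0-e^\gamma\bar\pi_1)=0 .
\]
Thus $Ge^{g^\top X_t}=f$ and $f\{\bar\pi_0-(e^\gamma-1)\bar\pi_1\}=0$. The expression in braces is positive. This is clear if $\gamma\le0$. If $0<\gamma\le\beta$, the ratio $w=\pi_1/\pi_0$ satisfies
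\[
w'=\kappa_t-w\{\alpha_t(e^\beta-1)+\kappa_t(e^\gamma-1)\}\le\kappa_t\{1-(e^\gamma-1)w\},\qquad w(0)=0,
\]
so $1-(e^\gamma-1)w\ge\exp\{-(e^\gamma-1)I_t\}>0$. Hence $f=G=0$. Continuity in $t$ gives uniformity.

(2) Let $\cJ v=0$ with $v=(\dot\theta,l,G)\in\V$. Then, almost everywhere,
\begin{equation}\label{volterra}
\bar M(t)(f(t),G(t))^\top=-\frac{A(t)}{\lambda(t)}\dot\theta-\int_0^t\frac{K(t,s)}{\lambda(t)}\eta(s)\,ds .
\end{equation}
By \eqref{blocks}, the maps $\bar M$, $A/\lambda$ and $K(t,s)/\lambda(t)$ are continuous and have continuous $t$-derivatives. By (1), $\bar M$ has a $C^1$ left inverse. So $(f,G)$ has a continuous version, and a second use of \eqref{volterra} shows that this version is $C^1$. At $t=0$, block $1$ of $A$ and of $\ell_0\pi(0)$ vanishes, while block $1$ of $\E\ell_0B_0\pi(0)$ does not. Hence $G(0)=0$.

The last part of Lemma \ref{lem:exp} thus applies to the line $\Omega+\eps v$. Let a dot denote $\partial_\eps$ at $0$. Each $\dot p_j(\cdot,t)$ is a functional of the form in Lemma \ref{lem:smooth}(1). Therefore $\dot p_j(\varphi,t)=0$ for all $j$, $\varphi$ and $t$.

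Differentiate \eqref{first}. The case $j=0$ says that $\dot\nu$ vanishes on test functions. The case $j=1$ then says that $e^\beta\kappa(x)$ has derivative zero for $\nu$-almost all $x$. By $\mathbf{C2}$, $\dot g=0$. The case $j=2$ gives $\dot\gamma=0$. Consequently $\dot q_j=0$ and $\dot y_j=0$.

Now differentiate \eqref{second}. For $\nu$-almost all $x$, all moments of the compactly supported signed measure
\[
\dot\alpha(x)\sigma_\beta+\dot\kappa(x)\sigma_\gamma+\alpha(x)\dot\beta\Big\{e^\beta(e^\beta-1)^{k-1}\delta_{e^\beta}-\frac{e^\beta}{e^\beta-1}\sigma_\beta\Big\}
\]
vanish, so the measure is zero. Its atom at $e^\beta$ shows that $\dot\beta=0$. Since $e^\beta\kappa(x)$ has derivative zero, $\dot\kappa(x)=0$. It follows that $\dot\alpha(x)=0$, and $\mathbf{C2}$ gives $\dot b=0$.

Finally, differentiating \eqref{balance} gives
\[
f(t)S_J(t)=\int_0^t(G'/\lambda^c-f)(s)\,\omega_J(s)\,ds .
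\]
The function $G'/\lambda^c-f$ is bounded, so letting $J\to\infty$ gives $f=0$. Taking $J=0$ then gives $G'=0$, and so $G=0$.

(3) By (1),
\[
\|v\|\le C\Big\{\|\cJ_{\Omega_0}v\|+|\dot\theta|+\Big\|\int_0^\cdot K(\cdot,s)\eta(s)ds\Big\|\Big\}.
\]
Suppose that unit vectors $v_i$ satisfy $\cJ_{\Omega_0}v_i\to0$. By injectivity they tend weakly to zero. The integral operator is compact, so the right side tends to zero, a contradiction. Thus $\cJ_{\Omega_0}$ is bounded below.

By \eqref{lip} and \eqref{taylor}, both asserted inequalities hold when $\Omega$ and $\Omega_1$ lie in a small open supremum-norm ball around $\Omega_0$. The set $\cP$ is compact and $F$ is continuous. By regularity, $\|F_{\Omega_1}-F_{\Omega_0}\|$ is therefore bounded away from zero outside that ball. Restricting $\Omega$ to a smaller ball completes the proof, since $\cP$ is bounded. \qed

\subsection{Proof of Lemma \ref{lem:hell}}

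Put $G=G_1-G_0$ and move along $G_0+\eps G$, $0\le\eps\le1$. All bounds below are uniform on the convex set $\mathcal B$. Let $\rho=\max(1,e^\beta)$. By \eqref{noexp}, the total rate out of any state $i\le j$ is at most a number $r_j=\cE\rho^j$.

Let $s\ge t_1$, $j\ge1$ and $\delta=\min(t_1,1/r_j)$. In formula \eqref{integral} for $\pi_j(s)$, restrict the last variable to $[s-\delta,s]$. Adding this point to the other $j-1$ points multiplies the exponential by at least $e^{-\delta r_j}\ge e^{-1}$. Therefore $j\pi_j(s)\ge e^{-1}\delta(\min_u\kappa_u)e^{\gamma(j-1)}\pi_{j-1}(s)$, which gives
\[
e^{\gamma(j-1)}\pi_{j-1}(s)\le\cE j\rho^j\pi_j(s).
\]
Direct calculation shows that $\partial_sB_s=(g^\top X_s')B_s$ and
\[
\{(B_sD_s-D_sB_s)\pi\}_j=e^{(b+g)^\top X_s}(e^{\beta j}-e^{\beta(j-1)})e^{\gamma(j-1)}\pi_{j-1}.
\]
Hence, for $s\ge t_1$ and $j\geq0$,
\[
|(B_s\pi(s))_j|+|(H_s\pi(s))_j|\le E_j\pi_j(s),\qquad E_j=\cE(1+j)\rho^{2j}.
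\]
The sequence $E_j$ increases. The matrix $\Phi(u,s)$ is nonnegative and lower triangular, and $\Phi(u,s)\pi(s)=\pi(u)$. Since $G$ vanishes before $t_1$, \eqref{parts} yields
\[
|\partial_\eps\pi_j(u)|\le E_j\{|G(u)|+\|G\|_1\}\pi_j(u),\qquad 0\le u\le1 .
\]

Given $X$, the observation has density $\alpha_ue^{\beta j}\pi_j(u)$ on failures and mass $\pi_j(1)$ on survivors. Also $\pi_j(u)\le P(N_{T\wedge1}\ge j\mid X)$. The Fisher information along the segment thus satisfies
\[
\mathcal I_\eps\le\|G\|_2^2\;\E\Big[\cE\sum_j(1+j)^2\rho^{5j}P(N_{T\wedge1}\ge j\mid X)\Big].
\]
The sum is at most $\cE$ in each of the two possible cases. If $\beta\le0$, then $\rho=1$ and the count is dominated by a Poisson variable with mean at most $\cE$. If $\beta>0$, then $\gamma<\beta$ and the ratio in \eqref{tail} is at most $\cE e^{-(\beta-\gamma)j}$. It is then below $e^{-6\beta-1}$ for all $j\ge C(1+\zeta)$.

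Hence $\mathcal I_\eps\le C\|G\|_2^2$. Minkowski's inequality gives $\|\sqrt{f_{G_1}}-\sqrt{f_{G_0}}\|_2\le\frac12\int_0^1\mathcal I_\eps^{1/2}d\eps$. \qed

\subsection{Proof of Theorem \ref{thm:id}}

Mark the second setup by a check, and choose $k$ large enough for both. By continuity in $t$, the two setups have the same $p_j(\varphi,t)$ for all $j,\varphi,t$.

(a) By \eqref{first} with $j=0$, they have the same $\nu$. By $\mathbf{C2}$, this measure is not concentrated on a hyperplane. The case $j=1$ gives $e^\beta\kappa(x)=e^{\check\beta}\check\kappa(x)$ for $\nu$-almost all $x$, so $g=\check g$. The case $j=2$ gives $\gamma=\check\gamma$. The setups therefore have the same $y_j$. Compactly supported signed measures are determined by their moments, so \eqref{second} gives
\begin{equation}\label{compare}
\alpha(x)\sigma_\beta+\kappa(x)\sigma_\gamma=\check\alpha(x)\sigma_{\check\beta}+\check\kappa(x)\sigma_\gamma\qquad\text{for $\nu$-almost all }x .
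\end{equation}
The measures $\sigma_u$, $u\ne0$, are linearly independent, because the density of $\sigma_u$ has its only jump at $e^u$.

Suppose that $\beta\ne\check\beta$. By symmetry we may assume $\beta\ne0$. Since $\alpha(x)>0$, \eqref{compare} forces $\gamma=\beta$. Since $\check\alpha(x)>0$, it then forces $\check\beta=0$. It follows that $\alpha(x)+\kappa(x)=\check\kappa(x)=e^\beta\kappa(x)$, so $\gamma=\beta>0=\max(\check\beta,0)$. This contradicts \eqref{noexp}. Thus $\beta=\check\beta$ and $\kappa=\check\kappa$.

(b) If $\beta\ne0$, \eqref{compare} now gives $\alpha=\check\alpha$ almost everywhere, so $b=\check b$. In the other case we use the argument of \citet{zzz2}. Integrating $e^{-\check b^\top x}$ against $\nu$ gives $\E e^{(b-\check b)^\top X_0}=1$ under the true setup. Jensen's inequality and $\mathbf{C2}$ give $b=\check b$.

In either case, letting $J\to\infty$ in the definition of $S_J$ gives
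\[
\lambda(t)=\sum_je^{-\beta j}p_j(e^{-b^\top x},t)\Big/P(T>t),
\]
so $\lambda=\check\lambda$. Then \eqref{balance} with $J=0$ determines $\omega_0$, and hence $\lambda^c$.

(c) Give the marker laws the weak topology of $C[0,1]^d$ and the baselines the uniform topology. The class is compact by the theorems of Arzel\`a--Ascoli and Prokhorov and the lower semicontinuity of the H\"older norm. Each member satisfies $\mathbf{C1}$. The quantity $\lambda(t)\ell_t\pi(t)$ is bounded and jointly continuous in the path and the Cox part. So $t\mapsto\E[\psi_T;T\le t]$, as an element of $\Y$, is a continuous function of the setup.

By the strong law in $\Y$, almost surely every limit point of the approximate minimizers has the true value of this function. By Lemma \ref{lem:smooth}(1) it has the true observed law, and by (b) the true Cox part. \qed

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:est}

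Regularity under $\beta_0\ne0$ and $\mathbf{C5}$ follows from Lemma \ref{lem:smooth}(1), Theorem \ref{thm:id}(b) and Lemma \ref{lem:reg}(2). Now let $\Omega_0$ be regular and write $F_0=F_{\Omega_0}$. The bounds in Parts 1--3 use only the constants in Lemmas \ref{lem:smooth} and \ref{lem:reg}. They therefore hold uniformly when the true setup ranges over a sufficiently small $\mathcal U$.

\medskip\noindent\textbf{Part 1: the pilot.}
The functions $\lambda$ and $\Lambda^c$ are uniformly bounded and uniformly Lipschitz on $\cP$, so $\log|\mathcal N|\le C/\delta_n=Cn_1\delta_n^2$. Since $F^\xi$ is bounded and $m\ge n_1$ eventually, the bounded differences inequality and a union bound give
\[
\max_{\Omega\in\mathcal N}\|\tilde F_\Omega-F_\Omega\|\le C\delta_n
\]
with probability tending to one. Choose $\Omega_1\in\mathcal N$ within $\delta_n$ of $\Omega_0$. On this event $\|\tilde F_{\Omega_1}-F_0\|\le C\delta_n$.

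Condition on the first batch. By \eqref{moments}, Bernstein's inequality and a union bound, with probability tending to one every $y=\tilde F_\Omega-\tilde F_{\Omega_1}$, $\Omega\in\mathcal N$, satisfies
\[
\Big|\frac1{n_1}\sum_{i\le n_1}\langle y(T_i),\psi_i\rangle-\langle y,F_0\rangle\Big|\le C(\delta_n\|y\|+\delta_n^2).
\]
Comparing the criterion at $\tilde\Omega$ and at $\Omega_1$ gives
\[
\|\tilde F_{\tilde\Omega}-F_0\|^2\le C\delta_n^2+C\delta_n\|\tilde F_{\tilde\Omega}-F_0\|.
\]
Hence $\|F_{\tilde\Omega}-F_0\|\le C\delta_n$, and Lemma \ref{lem:reg}(3) gives $\|\tilde\Omega-\Omega_0\|=O_P(\delta_n)$. Equicontinuity then gives uniform consistency of $\tilde\lambda$ and $\tilde\lambda^c$.

\medskip\noindent\textbf{Part 2: the inverse.}
Condition on $\tilde\Omega$. By Lemma \ref{lem:smooth}(2), the simulation errors of $\hat F,\hat A,\hat K$ are $O_P(m^{-1/2})$ in $L^2$. The error of $\hat M$ is $O_P(m^{-1/2})$ in the Sobolev space $H^1$, and hence uniformly in $t$. So $\|\hat\cJ-\cJ_{\tilde\Omega}\|=O_P(m^{-1/2})$. Together with Part 1, this also gives $\hat M\to M$ uniformly and $(\hat A,\hat K)\to(A,K)$ in $L^2$, in probability.

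Write $\cJ=\mathcal M+\mathcal S$, where $\mathcal Mv=M\eta$ and $\mathcal S$ is Hilbert--Schmidt. Then $\cJ^*\cJ=\mathcal W+\mathcal S_1$, where $\mathcal W(\dot\theta,\eta)=(\dot\theta,M^*M\eta)$ and $\mathcal S_1$ is Hilbert--Schmidt. Both $\mathcal W$ and $\cJ^*\cJ$ are invertible by Lemma \ref{lem:reg}. Therefore
\[
\cL=\mathcal W^{-1}\mathcal M^*+\big\{\mathcal W^{-1}\mathcal S^*-\mathcal W^{-1}\mathcal S_1(\cJ^*\cJ)^{-1}\cJ^*\big\}.
\]
The first term is $y\mapsto(0,M^+y)$. The second is Hilbert--Schmidt, so it has a kernel $U$ with $\int\|U(t)\|_{\rm HS}^2dt<\infty$. The same formula applies to $\hat\cJ$ with probability tending to one. This proves \eqref{left} and shows that
\begin{equation}\label{Lconv}
\sup_t\|\hat M^+(t)-M^+(t)\|+\int_0^1\|\hat U(t)-U(t)\|_{\rm HS}^2\,dt=o_P(1).
\end{equation}

\medskip\noindent\textbf{Part 3: the expansion.}
Let $\mathbb P$ be the empirical law of the last $n-n_1$ subjects. They are independent of $\hat\cL$, and the conditional mean of $\hat\cL[T,\psi_T]$ is $\hat\cL F_0$. Since $\hat\cL\hat\cJ$ is the identity,
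\begin{equation}\label{expand}
\begin{aligned}
\hat\Omega-\Omega_0={}&(\mathbb P-P)(0,\hat M^+(T)\psi_T\delta_T)+(\mathbb P-P)\hat U(T)\psi_T\\
&-\hat\cL(\hat F-F_{\tilde\Omega})+\hat\cL\{F_0-F_{\tilde\Omega}-\hat\cJ(\Omega_0-\tilde\Omega)\}.
\end{aligned}
\end{equation}
By \eqref{taylor}, the fourth term has $\V$-norm $O_P(\delta_n^{5/3}+m^{-1/2}\delta_n)=o_P(n^{-1/2})$.

By \eqref{moments}, the second term is $O_P(n^{-1/2})$ in $\V$. By \eqref{moments} and \eqref{Lconv}, replacing $\hat U$ by $U$ changes it by $o_P(n^{-1/2})$.

For the third term we use $\E_\xi\|F^\xi_{\tilde\Omega}-F^\xi_{\Omega_0}\|^2\le C\|\tilde\Omega-\Omega_0\|^2$ and the independence of the second batch. The term equals
\[
-\frac1m\sum_{i\le m}\cL(F^{\xi_i}_{\Omega_0}-F_0)+o_P(m^{-1/2}),
\]
and in particular it is $O_P(n^{-1/2})$.

\medskip\noindent\textbf{Part 4: conclusions.}
For a square integrable function $w$ of one observation, the functions $w1\{T\le t\}$, $t\in[0,1]$, form a VC-subgraph class with envelope $|w|$ and universally bounded index. The class is Donsker, and the expected supremum of its empirical process is at most $C\|w\|_{L^2(P)}$ \citep[Theorems 2.5.2 and 2.14.1]{vw}.

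Apply $\mathcal C$ to \eqref{expand}. The maximal inequality, used conditionally with \eqref{Lconv}, lets us replace $\hat M^+$ by $M^+$ at a cost $o_P(n^{-1/2})$. The first term is then an empirical process over a Donsker class. The second and third terms obey the central limit theorem in $\V$, on which $\mathcal C$ is continuous. These facts give joint tightness. The multivariate central limit theorem, the independence of data and simulations, and $n_1/n\to0$ identify the limit in (a).

For (b), integrate $\mathsf k_h(s)=h^{-1}\mathsf k((s-t)/h)$ against the last component of \eqref{expand}. By \eqref{moments}, the first term has conditional variance at most $C/(nh)$, with probability tending to one. The other terms contribute $\|\mathsf k_h\|_2\,O_P(n^{-1/2})=O_P((nh)^{-1/2})$. The bias $\int\mathsf k_h\Lambda^c-\Lambda^c(t)$ is $O(h^r)$. All these bounds are uniform, which proves (b).

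For (c), the last three terms of \eqref{expand}, multiplied by $\sqrt n$, converge in law in $\V$. The functions $\sqrt h\,\mathsf k_h$ are bounded in $L^2$ and tend weakly to zero, so their inner products tend to zero uniformly on compact sets. These three terms therefore contribute $o_P((nh)^{-1/2})$. By \eqref{moments} and \eqref{Lconv}, so does the replacement of $\hat M^+$ by $M^+$. There remains
\[
\sqrt{nh}\,(\mathbb P-P)\{\mathsf k_h(T)[M^+(T)\psi_T]_2\}.
\]
Its variance tends to $\sigma^2(t)\int\mathsf k^2$, because $\sigma^2$ is continuous. Its summands are $O((nh)^{-1/2})$. Lindeberg's theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Take $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. For $G_0\in\mathcal B$ and $h=n^{-1/(2r+1)}$, put
\[
G_1(s)=G_0(s)+2c\,h^r\chi((s-t)/h).
\]
For small $c$ and large $n$ we have $G_1\in\mathcal B$ and $\|G_1-G_0\|_{C^r}\le\delta$. By Lemma \ref{lem:hell}, the total variation distance between the two laws of the sample is at most
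\[
\sqrt n\,\|\sqrt{f_{G_1}}-\sqrt{f_{G_0}}\|_2\le Cc\sqrt{nh^{2r+1}}=Cc\le\tfrac14
\]
when $c$ is small. The two values of $\Lambda^c(t)$ differ by $2ch^r$. The two probabilities of an error of at least $ch^r$ therefore sum to at least $3/4$. Taking $G_0=0$ proves (a).

For (b), define
\[
\mathcal B_i=\big\{G\in\mathcal B:\ P_G(\sqrt n|\check\Lambda_n-\Lambda_0^c(t)-G(t)|>i)\le\tfrac14\ \text{ for all }n\ge i\big\}.
\]
Every $G$ at which the estimator is root-$n$ consistent belongs to some $\mathcal B_i$. By Lemma \ref{lem:hell}, the law of the sample is continuous in $G$ in total variation. With Fatou's lemma, this shows that the probability above is lower semicontinuous in $G$. Hence $\mathcal B_i$ is closed.

If $\mathcal B_i$ had an interior point $G_0$, it would contain all $G\in\mathcal B$ with $\|G-G_0\|_{C^r}\le\delta$, for some integer $r\ge2$ and some $\delta>0$. This contradicts the two-point bound around $G_0$, because $\sqrt n\,h^r\to\infty$ and $3/8>1/4$. So each $\mathcal B_i$ is nowhere dense. The set $\mathcal B$ is open in a Fr\'echet space, so by Baire's theorem the complement of $\bigcup_i\mathcal B_i$ is dense. \qed

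\end{document}
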